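# THE UPPER CLASS TEST AND THE DARLING–ERDŐS LAW FOR MARTINGALES WITH IDENTICALLY DISTRIBUTED DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider martingales about which only the common law $\mu$ of the differences is known. Under a condition slightly stronger than finite variance, we give a necessary and sufficient integral test for a boundary $\sqrt n\,v(n)$, $v(n)\uparrow\infty$, to be an upper function for all of them. For standard normal differences the critical boundary is $\sqrt{2n}\,(\log\log n+\frac32\log\log\log n)$. For every $\mu$ of finite variance we find, up to a constant factor, the largest probability of crossing a high square-root boundary on a sufficiently long and late time interval. For unbounded laws satisfying a slow variation condition we find its exact asymptotics and a worst-case Darling–Erdős law, whose limit is exponential instead of Gumbel.

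## 1. Introduction. Notations. Statement of problem.

Let $\mu$ be a centered law on $\mathbb R$ with variance $\sigma^2\in(0,\infty)$. Denote by $\mathcal M(\mu)$ the class of all martingales $(S_n,F_n)$, on arbitrary filtered probability spaces, such that $S_0=0$ and every difference $\xi_n=S_n-S_{n-1}$ has law $\mu$. We assume no stationarity and nothing about conditional variances. Put

$$W(x;n,N)=\sup_{S\in\mathcal M(\mu)}\mathbf P\Big(\max_{n\le k\le N}\frac{|S_k|}{\sqrt k}\ge x\Big).$$

Call a sequence $v(n)\uparrow\infty$ a *universal upper function* if, for every $S\in\mathcal M(\mu)$, almost surely $|S_n|<\sqrt n\,v(n)$ for all large $n$.

**The problem is to describe the universal upper functions, and to find the true size of $W$, in terms of $\mu$ alone.**

For independent differences the corresponding answers are the law of the iterated logarithm (LIL) of Hartman and Wintner [3], the Kolmogorov–Petrovsky–Erdős–Feller test [4], [5], and the Darling–Erdős theorem [6]. Stout [7] extended the first to stationary ergodic martingale differences. The martingale versions of the other two in [8], [9], [10] work through the conditional variances or the quadratic variation, which $\mu$ does not determine. For the class $\mathcal M(\mu)$ itself, Elton [11] found the exact condition for the strong law of large numbers.

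Our starting point is the paper of Ostrovsky and Sirota [1], which derives an upper LIL from unconditional tails. Its examples come from the tail estimates of [2]; see also [12], [13]. For differences with tails $\exp(-x^\alpha)$, the estimate of [1], [2] reads

$$S_n=O\big(\sqrt n\,(\log\log n)^{1/2+1/\alpha}\big)$$

with an unspecified constant. The lower bounds for martingale sums in [2], [12], [13] use Rademacher sums multiplied by one random scale. Such sums obey the classical LIL with a random constant, so they do not show that the larger exponent is needed.

We show that it is needed, find the constant, and determine all universal upper functions. The extremal martingales give the rare large values of $\mu$ to the rare paths that are already far from the origin.

Three ingredients are borrowed: the decomposition of a centered law into two-point laws (Skorokhod [14]; see Pinelis [15]), Motoo's use of a stationary diffusion in logarithmic time [16], and the idea of a volatility determined by rank, familiar from [17].

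## 2. Results.

We first attach several functions to $\mu$. There are nonincreasing functions $x_\pm:(0,1)\to[0,\infty)$ such that

$$\mu=\int_0^1\chi_p\,dp,\qquad \chi_p=\text{the centered law on }\{-x_-(p),\,x_+(p)\}.\tag{1}$$

To construct them, for $0<s<\frac12\int|x|\,d\mu$ put

$$\hat x_\pm(s)=\inf\Big\{y>0:\int_{\pm x>y}|x|\,d\mu\le s\Big\}.$$

Away from zero, $\mu=\int(\delta_{\hat x_+}/\hat x_++\delta_{-\hat x_-}/\hat x_-)\,ds$. Change the variable by $dp=(1/\hat x_++1/\hat x_-)\,ds$, and set $x_\pm=0$ on the remaining interval of length $\mu\{0\}$.

Let $V(p)=x_-(p)x_+(p)$ be the variance of $\chi_p$. For symmetric $\mu$ it is the decreasing rearrangement of $x^2$. Define

$$a(c)=e^c\int_0^{e^{-c}}V(p)\,dp,\qquad A(c)=\sigma^2+\int_0^ca,\qquad B(c)=A(c)-\frac12\int_0^c\frac{a^2}{A},$$

$$u(c)=\sqrt{2B(c)},\qquad h(c)=\frac{a(c)}{u(c)},\qquad \Theta(c)=e^{-c}\,\frac{A(c)}{a(c)},\qquad c\ge0.$$

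The function $u$ increases continuously to infinity, so we may define $H$ by $H(u(c))=\Theta(c)$. Finally, put $\eta(t)=\int_{|x|>t}x^2\,d\mu$. We use two conditions.

**(T)** $\eta(t)=O((\log t)^{-\rho})$ as $t\to\infty$, for some $\rho>1$.

**(R)** $V(p)\to\infty$ as $p\to0$, and $V$ is slowly varying at zero.

Any finite moment of order greater than two implies (T). Condition (R) also implies (T): near zero $x_\pm\le CV$, so under (R) all moments are finite.

**Theorem 1.** *Assume (T), and let $v(n)$ be nondecreasing with $v(n)\to\infty$. Then $v$ is a universal upper function if and only if*

$$\sum_{n}^{\infty}\frac{H(v(n))}{n}<\infty.\tag{2}$$

*If the series diverges, there is $S\in\mathcal M(\mu)$ such that, with probability one, $S_n>\sqrt n\,v(n)$ infinitely often.*

Call a triple $(L,n,N)$ *admissible* if $\log(N/n)\ge L^2$ and

$$\log n\ge L^2,\qquad \eta(n^{1/8})\le e^{-L}/L.\tag{3}$$

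**Theorem 2.** *For every centered $\mu$ with $0<\sigma^2<\infty$ there are constants $C,L_0$ such that, for all admissible triples with $L\ge L_0$ and with $T=\log(N/n)$,*

$$C^{-1}\min\{1,\Theta(L)T\}\le W(u(L);n,N)\le C\min\{1,\Theta(L)T\}.\tag{4}$$

*If (R) holds, then as $L\to\infty$, uniformly over admissible triples,*

$$W(u(L);n,N)\sim\min\{1,\Theta(L)T/e\}.\tag{5}$$

**Theorem 3.** *Assume (R), and let $L_N$ solve $\Theta(L_N)\log N=e$. Then for every real $x$,*

$$\lim_{N\to\infty}W\big(u(L_N)+x\,h(L_N);\,1,N\big)=\min\{1,e^{-x}\}.$$

### Auxiliary facts.

Put $q(c)=V(e^{-c})$ and $\kappa=a/A$. Fix $c_0>0$ with $q(c_0)>0$. Constants $C$ may depend on $\mu$ and on fixed parameters such as $c_0$, but not on $L,n,N$ or the martingale. The same uniformity holds for $O(\cdot)$ and $o(\cdot)$.

**1.** We have $a'=a-q\in[0,a]$ almost everywhere. Hence

$$A=a+\int_0^cq,\quad \sigma^2\le a\le A\le\sigma^2e^c,\quad \frac a2\le B'\le a,\quad \frac A2\le B\le A.$$

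Since $\kappa(0)=1$ and $(1/\kappa)'\le1$,

$$\frac1{1+c}\le\kappa(c)\le1,\qquad \kappa(c)\le(1+L-c)\,\kappa(L)\quad(c\le L).\tag{6}$$

Also,

$$(\log\Theta)'=-1+\kappa-a'/a\in[-2,0],\qquad e^{-c}\le\Theta\le(1+c)e^{-c},\tag{7}$$

$$a\kappa/2\le h^2\le a,\qquad h^2\Theta\ge ae^{-c}/2.\tag{8}$$

**2.** Under (R), Karamata's theorem gives $a\sim q\to\infty$. Therefore $a'/a\to0$, $\kappa\to0$, $B'\sim a$, $B\sim A$ and $h^2\sim a\kappa/2$. A bounded shift of the argument changes $a,A,\kappa,h$ by a factor $1+o(1)$.

**3.** We use the Hájek–Rényi–Chow inequality [18]. If $d_k$ are square integrable martingale differences and $b_k>0$ is nondecreasing, then

$$\mathbf P(\exists k:\ |d_1+\dots+d_k|\ge b_k)\le\sum_k\mathbf E d_k^2/b_k^2.\tag{9}$$

The first lemma bounds how much variance a martingale can place on a small set of paths.

**Lemma 1.** *Let $\xi$ have law $\mu$ and $\mathbf E(\xi|\mathcal G)=0$. If $G\in\mathcal G$ and $\gamma\in[0,L]$ is $\mathcal G$-measurable, then*

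$$\mathbf E\Big[\xi^2e^\gamma-\int_0^\gamma e^cq(c)\,dc\,;\ G\Big]\le a(L).$$

**Proof.** Let $p=e^{-c}$ and $Q(x)=(x-x_+(p))(x+x_-(p))$. Then $\int Q\,d\chi_t=V(t)-V(p)$. On the support of $\chi_t$, the polynomial $Q$ is nonnegative if $t<p$ and nonpositive if $t>p$. Thus for every $G'\in\mathcal G$,

$$\mathbf E[\xi^2-q(c);G']=\mathbf E[Q(\xi);G']\le\int Q^+d\mu=\int_0^p(V(t)-V(p))\,dt=e^{-c}(a(c)-q(c)).$$

Take $G'=G\cap\{\gamma>c\}$, multiply by $e^c$, integrate over $(0,L)$, and add $\mathbf E[\xi^2;G]\le a(0)$. ∎

The upper and the lower bound lead to differential equations of the same type. The next lemma compares their solutions with $B$. Put

$$w_0(c)=e^{c_0-c}q(c_0)+\int_{c_0}^ce^{s-c}q(s)\,ds,\qquad c\ge c_0.$$

Then $w_0\le q$ and $w_0'=q-w_0\ge0$.

**Lemma 2.** *Let $w$ and $r$ be positive, nondecreasing and absolutely continuous on $[c_0,L]$. Suppose that, for some function $z$ and a fixed constant $K_0$,*

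$$r'\Big(1+\frac w{2r}\Big)=z,\quad w_0\le w\le a,\quad q\le z\le a,\quad w\le K_0r,\quad r(c_0)\le A(c_0).$$

*Then $r\le A$, $w/r\le C\kappa$, and*

$$r(L)=B(L)-a(L)+\int_{c_0}^L(z-q)+O(a(L)).\tag{10}$$

*Under (R) the error is $o(a(L))$, and $r(c)/A(c)\to1$ as $c\to\infty$, uniformly in $L\ge c$ and in $w,z,r$.*

**Proof.** We have $q/C\le r'\le a$. Hence $r\le A\le C(a+r)$, and so

$$1\le A/r\le Ca/w.\tag{11}$$

This gives the first two claims. Integrating the equation,

$$r(L)=r(c_0)+\int_{c_0}^Lz-\frac12\int_{c_0}^Lw\,d\log r.$$

On the other hand, $B(L)-a(L)=\int_0^Lq-\frac12\int_0^La\,d\log A$. Up to $O(1)$, twice the error in (10) therefore equals

$$\int_{c_0}^L(a-w)\kappa\,dc+\Big[w\log\frac Ar\Big]_{c_0}^L-\int_{c_0}^L\log\frac Ar\,dw.\tag{12}$$

Since $0\le a-w\le(a+w_0)'$, the first term lies in $[0,2a(L)]$. By (11), the second is $O(a(L))$, and the last integral lies between $0$ and $\int_0^{a(L)}\log(Ca(L)/t)\,dt=O(a(L))$.

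Under (R) we have $w/r\to0$ and $z\sim a$. So $r'\sim a$ and $r\sim A$, uniformly. Split the integrals in (12) at a large fixed point. Since $\kappa\to0$, $\log(A/r)\to0$ and $a(L)\to\infty$, each term is $o(a(L))$. ∎

Until the end of the proof of Theorem 2, $L$ is large, and $u,h,\Theta$ without an argument are taken at $L$. Put $\delta=L^{-1/4}$ and $M=n^{1/8}$. By (3) and (8),

$$\frac{\eta(M)+e^{CL}n^{-1/8}}{(\delta h)^2}=o(\Theta).\tag{13}$$

### Proof of Theorem 2: the upper bounds.

*Step 1. A test function.* On $[c_0,\infty)$ solve

$$r'\Big(1+\frac{w_0}{2r}\Big)=q,\qquad r(c_0)=\frac{w_0(c_0)}2.$$

The function $d=2r-w_0$ satisfies $d(c_0)=0$ and $d'=qd/(2r+w_0)+w_0$. Hence $w_0\le2r$ and $r'\ge q/2$. Lemma 2 applies on every interval $[c_0,c]$, with $w=w_0$ and $z=q$.

Put $y=\sqrt{2r}$. Define an even continuous function $\gamma$ by $\gamma(y(c))=c$ for $c_0\le c\le L+1$. Extend it by $c_0$ on $[0,y(c_0)]$ and by $L+1$ beyond $y(L+1)$. Let

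$$f(0)=f'(0)=0,\qquad f''=e^\gamma.$$

The equation for $r$ says that $(e^cw_0/y)'=e^cy'$, and $e^cw_0/y=e^cy$ at $c=c_0$. Thus $f'(y(c))=e^cw_0(c)/y(c)$ on $[c_0,L+1]$. It follows that

$$xf'(x)\ge\int_0^{\gamma(x)}e^cq(c)\,dc-C\qquad(x\in\mathbb R).\tag{14}$$

Since $r'\ge q(c_0)/2$ and $r\le A$, the function $f''$ is Lipschitz with constant $e^{CL}$.

Put $u_-=u-2\delta h$. We claim that

$$f(u_-)\ge\frac{a(L)}{C\Theta};\qquad\text{under (R),}\quad f(u_-)\ge(1-o(1))\frac{e\,a(L)}{2\Theta}.\tag{15}$$

By (10), $r\le B+C_1a$ for some $C_1>0$. Take $K=2C_1+1$. Then

$$B(L)-B(L-K)\ge\frac12\int_{L-K}^La\ge C_1a(L-K)+\frac{a(L)}{2e}.$$

Hence $u-y(L-K)\ge h/6$. So $f''\ge e^{L-K}$ on $[u_--h/12,\,u_-]$, and (8) gives the first part of (15).

Under (R), formula (10) gives $y(L+s)=u+(s-1)h+o(h)$ for each fixed $s$. Thus $\gamma(u_--th)=L+1-t+o(1)$ for each $t>0$. By Fatou's lemma,

$$f(u_-)=h^2\int_0^{u_-/h}t\,e^{\gamma(u_--th)}\,dt\ge(1-o(1))\,e^{L+1}h^2.$$

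Together with (8), this is the second part of (15).

*Step 2. Truncation.* Let $S\in\mathcal M(\mu)$. Write $S=S'+S''$, where $S'$ has differences

$$\xi_k'=\xi_k1_{\{|\xi_k|\le M\}}-\mathbf E(\xi_k1_{\{|\xi_k|\le M\}}\,|F_{k-1}).$$

The differences of $S''$ have variance at most $\eta(M)$. By (9) with $b_k=\delta h\sqrt{\max(k,n)}$, and by (13),

$$\mathbf P(\exists k\in[n,N]:\ |S_k''|\ge\delta h\sqrt k)\le\frac{\eta(M)(1+T)}{(\delta h)^2}=o(\Theta T).\tag{16}$$

Put $t_k=k+ne^{-L}$ and $Y_k=S_k'/\sqrt{t_k}$. Let $\tau$ be the first $k$ with $|Y_k|\ge u_-$. Since $u/h\le2(1+L)$, we have $ue^{-L}\le\delta h$. Hence, outside the event in (16), a crossing $|S_k|\ge u\sqrt k$ with $k\in[n,N]$ forces $\tau\le N$.

*Step 3. The drift.* We have $Y_k-Y_{k-1}=\xi_k'/\sqrt{t_k}-\lambda_kY_{k-1}$, where $1/(2t_k)\le\lambda_k\le1/t_k$. Also $|\xi_k'|\le2M$. On $\{\tau\ge k\}$, Taylor's formula gives

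$$\mathbf E\big(f(Y_k)-f(Y_{k-1})\,\big|F_{k-1}\big)\le\frac{\mathbf E(\xi_k^2|F_{k-1})f''(Y_{k-1})-Y_{k-1}f'(Y_{k-1})}{2t_k}+\frac{e^{CL}M^3}{t_k^{3/2}}.$$

By (3), the last term is at most $1/t_k$. Apply (14) and Lemma 1 with $G=\{\tau\ge k\}$, and sum over $k\le N$. Since $Y_0=0$ and $\sum_{k=1}^N1/t_k\le T+L+1$,

$$f(u_-)\,\mathbf P(\tau\le N)\le\tfrac12\,(a(L+1)+C)\,(T+L+1).$$

Recall that $T\ge L^2$. With (15) and (16), this proves the upper bounds in (4) and (5). ∎

### Construction of the extremal martingales.

Fix a parameter $\beta$ in one of two ways:

(i) $\beta=3/2$, with no further assumption on $\mu$;

(ii) $\beta>1$ is arbitrary, and (R) holds.

**Lemma 3.** *There is a constant $D$, equal to $e^{1+2/\beta}$ in case (ii), with the following property. For every large $L$ there are a number $Z$ and a centered law $\bar\mu$ such that*

$$\frac{e^{-c_0}}{2\beta}\le Z\le\Big(1+\frac1\beta\Big)e^{-c_0},\qquad \varepsilon\bar\mu\le\mu,\quad\text{where }\ \varepsilon=\Big(1-\frac1\beta\Big)Z.$$

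*Whenever (3) holds and $T=\log(N/n)\ge L^{3/2}$, there are martingale differences $\xi^*_{n+1},\dots,\xi^*_N$, each with law $\bar\mu$, for which the events*

$$E^\pm=\big\{\exists k\in(n,N]:\ \pm(\xi^*_{n+1}+\dots+\xi^*_k)>u\sqrt k+e^L\sqrt n\big\}$$

*satisfy*

$$\mathbf P(E^+\cup E^-)\ge P_0-o(\Theta T),\qquad \mathbf P(E^+)\ge\tfrac12P_0-o(\Theta T),$$

*where $P_0=1-\exp\big(-(T-3L)\Theta/(ZD)\big)$.*

**Proof.** *Step 1. The conditional laws.* For $c\ge c_0$, draw $p$ with density $\beta p^{\beta-1}e^{\beta c}$ on $(0,e^{-c})$. If $p<e^{-L}$, replace it by an independent uniform point of $(0,e^{-L})$. Let $\nu_c$ be the resulting law, and put $\mu_c=\int\chi_p\,\nu_c(dp)$. The law $\mu_c$ is centered, with variance

$$w(c)=\beta\int_0^\infty e^{-\beta s}q_L(c+s)\,ds,$$

where $q_L=q$ below $L$ and $q_L=a(L)$ on $[L,\infty)$. Thus $0\le w'\le\beta w$, and $w=a(L)$ on $[L,\infty)$. For $c\le L$, the density of $\nu_c$ is nondecreasing on $(0,e^{-c})$ while $V$ is nonincreasing. Hence $q\le w\le a$ on $[c_0,L]$.

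On $[c_0,\infty)$ solve

$$r'\Big(1+\frac w{2r}\Big)=w,\qquad r(c_0)=\frac{w(c_0)}{4\beta}.\tag{17}$$

We check that $\theta=w/(2r)$ is bounded uniformly in $L$. Note that $r'/r=2\theta/(1+\theta)$, and that $\theta$ decreases beyond $L$.

In case (i), $\theta(c_0)=3$, and $(\log\theta)'\le\frac32-2\theta/(1+\theta)\le0$ wherever $\theta\ge3$. So $\theta\le3$.

In case (ii), $a\le C_2q$ on $[c_0,\infty)$. At points of $[c_0,L]$ where $a/r\ge2C_2$ we have $\theta\ge1$, and hence $(\log(a/r))'\le0$. So $a/r$ is bounded on $[c_0,L]$, and therefore so is $\theta$.

In both cases Lemma 2 applies on $[c_0,L]$, with $z=w$.

*Step 2. A stationary diffusion.* Put $y=\sqrt{2r}$. Let $\gamma$ now be the even function with $\gamma(y(c))=c$ for all $c\ge c_0$, and $\gamma=c_0$ on $[0,y(c_0)]$. Put $b(x)=w(\gamma(x))$. Then $q(c_0)\le b\le a(L)$. Where $b$ is not constant we have $|b'|\le\beta(1+\theta)y(L)$, so $\sqrt b$ is Lipschitz with constant $e^{CL}$.

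Consider the diffusion $Y$ with generator $\frac12b(x)\partial_x^2-\frac12x\,\partial_x$. Its scale density $g$ satisfies $g'/g=x/b$. By (17), we can normalize it so that $g(y(c))=e^c/y(c)$.

Put $m(dx)=dx/(gb)$ and $Z=m[0,\infty)$. The diffusion is reversible with respect to $\pi=m/(2Z)$. In the coordinate $c>c_0$,

$$m(dy)=e^{-c}\,\frac{r'}w\,dc\le e^{-c}\,dc.$$

On $[0,y(c_0)]$ the ratio $g/g(y(c_0))$ lies in $[e^{-1/(4\beta)},1]$. Hence

$$\frac{e^{-c_0}}{2\beta}\le m[0,y(c_0)]\le\frac{e^{-c_0}}\beta.$$

This gives the bounds on $Z$. Integration by parts also gives $\int x^2d\pi=\int b\,d\pi\le a(L)$.

Define $\bar\mu=\int\mu_{\gamma(x)}\,\pi(dx)$. Before the replacement made in Step 1, the measure $Z\int\nu_{\gamma(x)}\pi(dx)$ is carried by $(0,e^{-c_0})$ and has density at most

$$(pe^{c_0})^{\beta-1}+\int_{c_0}^{\log(1/p)}\beta p^{\beta-1}e^{(\beta-1)c}\,dc\le\frac\beta{\beta-1}.$$

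The replacement averages this density over $(0,e^{-L})$, so it preserves the bound. By (1), $\varepsilon\bar\mu\le\mu$.

*Step 3. The exit time.* Put $u_+=u+5\delta h$, so that $u_+^2/2=B(L)+o(a(L))$. Beyond $L$ we have $r'=a(L)/(1+\theta)$. Hence (10) gives $y(L+K)\ge u_+$, where $K$ is a large constant in case (i) and $K=1+1/\beta$ in case (ii).

Let $\tau$ be the exit time of $Y$ from $(-u_+,u_+)$. For $|x|\le u_+$,

$$\mathbf E_x\tau=2\int_{|x|}^{u_+}g(t)\,m[0,t]\,dt\le Z\Big(2e^{c_0}+\int_{c_0}^{L+K}e^c\,\frac{r'}r\,dc\Big).$$

By Lemma 2 and (6), $r'/r\le w/r\le C(1+|L-c|)\kappa(L)$. In case (ii) we also have $w/r\le(1+o(1))\kappa(L)$ at $c=L+s$ for each fixed $s$. Since $e^L\kappa(L)=1/\Theta$, we obtain, using dominated convergence in case (ii),

$$\sup_x\mathbf E_x\tau\le ZD/\Theta.$$

The killed semigroup is self-adjoint in $L^2(\pi)$. Its Green operator has a symmetric nonnegative kernel with row integrals $\mathbf E_x\tau$, so its norm is at most $ZD/\Theta$. By the spectral theorem,

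$$\mathbf P_\pi(\tau>t)\le\exp\big(-t\Theta/(ZD)\big).\tag{18}$$

*Step 4. Passage to discrete time.* Put $\ell=\lfloor n^{3/4}\rfloor$. For each $c$ we can couple independent variables $X_1,\dots,X_\ell$ of law $\mu_c$ with a Brownian motion $\mathcal B$ so that

$$\mathbf E\Big(\sum_{j\le\ell}X_j-\sqrt{w(c)}\,\mathcal B_\ell\Big)^2\le2\sqrt\ell\,M^2+4\ell\int_{|x|>M}x^2\,d\mu_c.\tag{19}$$

Indeed, draw $p_j\sim\nu_c$, independent of each other and of a Brownian motion $\tilde{\mathcal B}$. Embed the $X_j$ as increments of $\tilde{\mathcal B}$ by successive exits from $(-x_-(p_j),x_+(p_j))$, with durations $\tau_j$. Put $\mathcal B_t=\tilde{\mathcal B}_{w(c)t}/\sqrt{w(c)}$. The left side of (19) then equals $\mathbf E|\sum(\tau_j-\mathbf E\tau_j)|$.

Split $\tau_j$ according to whether $\max x_\pm(p_j)\le M$. The first part has second moment at most $2M^4$. The second has mean at most $2\int_{|x|>M}x^2d\mu_c$, because the atom of $\chi_p$ farther from zero carries at least half of its variance. This proves (19). The coupling is measurable in $c$.

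Now put $t_i=n+i\ell$. Take $\zeta_n/\sqrt n\sim\pi$, and construct block by block the solution of

$$d\zeta_t=\sqrt{b(\zeta_t/\sqrt t)}\,d\mathcal B_t,\qquad t\ge n.$$

On $(t_i,t_{i+1}]$ use a fresh copy of the coupling (19) with $c=\gamma(\zeta_{t_i}/\sqrt{t_i})$. It supplies both the Brownian increments and the next $\ell$ variables $\xi_k^*$.

Given the preceding blocks, the new piece of $\mathcal B$ is a standard Brownian motion. Hence $s\mapsto e^{-s/2}\zeta_{e^s}$ is a stationary copy of $Y$. Given the preceding blocks, the new $\xi_k^*$ are independent and centered. So the $\xi_k^*$ are martingale differences in their natural filtration, and each has law $\bar\mu$.

The block errors

$$\Delta_i=\sum_{t_i<k\le t_{i+1}}\xi_k^*-(\zeta_{t_{i+1}}-\zeta_{t_i})$$

are martingale differences as well. Within a block, the mean square change of $\sqrt{b(\zeta_t/\sqrt t)}$ is at most $e^{CL}\ell/n$. Combining this with (19) and $\bar\mu\le\mu/\varepsilon$ gives

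$$\mathbf E\Delta_i^2\le C\ell\,\big(\eta(M)+e^{CL}n^{-1/8}\big).$$

Therefore, outside an event of probability $o(\Theta T)$, the following hold for all $t_i\le N$:

$$\Big|\sum_{j<i}\Delta_j\Big|\le\delta h\sqrt{t_i},\qquad \sup_{t_i\le t\le t_{i+1}}|\zeta_t-\zeta_{t_i}|\le\delta h\sqrt{t_i},\qquad |\zeta_n|\le\delta h\,e^L\sqrt n.\tag{20}$$

For the first, use (9) and (13). By Burkholder's inequality for fourth moments, the second fails with probability at most

$$\sum_i\frac{Ca(L)^2\ell^2}{(\delta h)^4t_i^2}\le e^{CL}\frac\ell n=o(\Theta).$$

By Chebyshev's inequality and (8), the third fails with probability at most $2\delta^{-2}e^{-L}\Theta$.

By (18), with probability at least $P_0$ there is $t\in[ne^{3L},N]$ with $|\zeta_t|\ge u_+\sqrt t$. By symmetry, with probability at least $P_0/2$ this happens with $\zeta_t>0$. Take $i$ with $t_i\le t<t_{i+1}$. Under (20), the sum $\sum_{n<k\le t_i}\xi_k^*$ has the sign of $\zeta_t$ and modulus at least $(u+2\delta h)\sqrt{t_i}$. This exceeds $u\sqrt{t_i}+e^L\sqrt n$, because $t_i\ge ne^{3L}/2$ and $\delta h\ge L^{-3/4}/C$. ∎

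**Activation.** Suppose a martingale with differences of law $\mu$ has been constructed up to time $n$. Let $G$ be an event of probability $\varepsilon$ known at time $n$; auxiliary randomization is allowed. For $n<k\le N$ put $\xi_k=\xi_k^*$ on $G$. Off $G$, use independent variables with the centered law $(\mu-\varepsilon\bar\mu)/(1-\varepsilon)$. Take both new sequences independent of everything constructed earlier.

The continuation is a martingale, and each new difference has law exactly $\mu$. We call this *activating $(n,N]$ on $G$*. On $G\cap E^\pm$ we have $\pm S_k>u\sqrt k$ for some $k\in(n,N]$, unless $|S_n|>e^L\sqrt n$. Moreover,

$$\mathbf P(|S_n|>e^L\sqrt n)\le\sigma^2e^{-2L}=o(\Theta).\tag{21}$$

Outside the activated intervals we use independent differences of law $\mu$.

### Proof of Theorem 2: the lower bounds.

Replace $N$ by $\min(N,\lfloor ne^{3/\Theta}\rfloor)$. For large $L$ this preserves admissibility and the minima in (4) and (5). So we may assume $\Theta T\le3$.

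For (4), use case (i) and activate $(n,N]$ on any event of probability $\varepsilon$. Since $\varepsilon\ge1/C$ and $P_0\ge\Theta T/C$, Lemma 3 and (21) give the bound.

For (5), use case (ii). Fix $J$, and divide $(n,N]$ into $J$ intervals of logarithmic length $(1+o(1))T/J$. Say that an interval gives a *success* if $G\cap(E^+\cup E^-)$ occurs for it. Activate the intervals in turn, each time choosing $G$ inside the event that there has been no success so far. This is possible until the probability of a success exceeds $1-\varepsilon$, at which point we stop.

The successes are disjoint. Since $1-e^{-t}\ge t(1-t)$, each has probability at least

$$(1-o(1))\Big(1-\frac1\beta\Big)\Big(1-\frac CJ\Big)\frac{\Theta T}{JD},$$

with $C$ independent of $J$. Using (21) and $\varepsilon\le e^{-c_0}$, we get

$$\liminf_{L\to\infty}\frac{W(u;n,N)}{\min\{1,\Theta T/e\}}\ge\min\Big\{1-e^{-c_0},\ \Big(1-\frac1\beta\Big)e^{-2/\beta}\Big(1-\frac CJ\Big)\Big\}.$$

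Let $J\to\infty$, and then $\beta,c_0\to\infty$. ∎

### Proof of Theorem 1.

Choose $\lambda\in(1/\rho,1)$ and put $n_j=\lceil\exp(e^{\lambda j})\rceil$. By (T), for large $j$ condition (3) holds with $L=j$ and every $n\ge n_j$. By (7),

$$\sum_j\Theta(j)\,(j^2+\log n_{j+1})<\infty.\tag{22}$$

Theorem 2, applied to a longer interval if necessary, gives for large $j$

$$W(u(j);n,N)\le C\Theta(j)\,\big(j^2+\log(N/n)\big),\qquad N\ge n\ge n_j.\tag{23}$$

Let $N_j=\min\{k:v(k)\ge u(j)\}$. By (7), condition (2) is equivalent to

$$\sum_j\Theta(j)\log(N_{j+1}/N_j)<\infty.\tag{24}$$

Suppose (24) holds. As in [1], we sum over a partition of the time axis. Put $N_j'=\max(N_j,n_j)$. On $[N_j',N_{j+1}']$ we have $v\ge u(j)$, and

$$\log(N_{j+1}'/N_j')\le\log(N_{j+1}/N_j)+\log n_{j+1}.$$

By (22)–(24), the crossing probabilities on these intervals are summable. The Borel–Cantelli lemma shows that $v$ is a universal upper function.

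Suppose (24) fails. On the interval $I_j=(\max(N_j,n_{j+1}),\,N_{j+1}-1]$ we have $v<u(j+1)$. Its logarithmic length $T_j$ is at least $\log(N_{j+1}/N_j)-\log n_{j+1}-1$. Keep only the large $j$ with $T_j\ge(j+1)^2$. By (22), the series $\sum\Theta(j+1)T_j$ over these $j$ diverges. If $\Theta(j+1)T_j>1$, shorten $I_j$ so that this product lies in $[\frac12,1]$. The series still diverges.

Activate each retained interval with $L=j+1$, in case (i), on an event $G_j$ given by an independent coin. The events $G_j\cap E_j^+$ are independent and have probability at least $\Theta(j+1)T_j/C$. So almost surely infinitely many of them occur. The exceptional events in (21) occur only finitely often. Hence $S_k>\sqrt k\,v(k)$ infinitely often, almost surely. ∎

### Proof of Theorem 3.

By fact 2, $u(L_N)+xh(L_N)=u(L)$ with $L=L_N+x+o(1)$. Since $(\log\Theta)'\to-1$, we have $\Theta(L)\log N/e\to e^{-x}$.

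Put $j=\lceil L\rceil$. Then $\Theta(L)\log n_j\to0$, and $(L,n_j,N)$ is admissible for large $N$. By (5),

$$W(u(L);n_j,N)\to\min\{1,e^{-x}\}.$$

It remains to discard the times before $n_j$. For fixed $i$,

$$W(u(L);1,n_j)\le W(u(L);1,n_i)+\sum_{l\ge i}W(u(l);n_l,n_{l+1}).$$

The first term tends to zero as $N\to\infty$, by Chebyshev's inequality. The second tends to zero as $i\to\infty$, by (22) and (23). ∎

## 3. Examples.

Write $\log_2=\log\log$ and $\log_3=\log\log\log$.

**A. Bounded differences.** Let $[-s_-,s_+]$ be the convex hull of the support, so that $s=V(0+)=s_-s_+$. Suppose $\int_0^1(s-V(p))\,dp/p<\infty$. Then

$$A=sc+O(1),\qquad B=s\big(c-\tfrac12\log c\big)+O(1),\qquad H(v)\asymp v\,e^{-v^2/(2s)}.$$

This is Kolmogorov's test, with the variance replaced by $s_-s_+$. For the Rademacher law it is the classical test itself. For the uniform law on $[-1,1]$ the effective variance is $1$, although $\sigma^2=1/3$.

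**B. Standard normal differences.** Here $q(c)=2c-\log c-\log\pi+o(1)$, $a=q+2+o(1)$ and $a^2/A\to4$. Consequently

$$B(c)=c^2-c\log c+(1-\log\pi)c+o(c),\qquad \Theta(c)\sim\tfrac12ce^{-c}.$$

It follows that $H(\sqrt2\,z)/e\sim\sqrt z\,e^{-z}/\sqrt{4\pi e}$. So $v$ is a universal upper function if and only if

$$\sum_n\frac{\sqrt{v(n)}}n\,e^{-v(n)/\sqrt2}<\infty.$$

In particular, the boundary

$$\sqrt{2n}\,(\log_2n+\lambda\log_3n)$$

eventually bounds every martingale with $N(0,1)$ differences, almost surely, exactly when $\lambda>3/2$. For independent differences the same bracket stands under the square root. Theorem 3 becomes

$$\sup_{S\in\mathcal M(\mu)}\mathbf P\Big(\max_{k\le N}\frac{|S_k|}{\sqrt{2k}}\ge\log_2N+\tfrac12\log_3N-\tfrac12\log(4\pi e)+x\Big)\to\min\{1,e^{-x}\}.$$

**C. Weibull tails.** Let $\mu$ be symmetric with $\mathbf P(|\xi|>x)=e^{-x^\alpha}$, $\alpha>0$. Then

$$q(c)=c^{2/\alpha},\qquad B(c)=\frac\alpha{\alpha+2}\,c^{1+2/\alpha}+O(c^{2/\alpha}),\qquad \Theta(c)\asymp ce^{-c}.$$

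Write $v(n)=\Lambda z_n^{1/2+1/\alpha}$, where $\Lambda=\sqrt{2\alpha/(\alpha+2)}$. The test becomes $\sum z_ne^{-z_n}/n<\infty$. Put $b_n=\sqrt n\,(\log_2n)^{1/2+1/\alpha}$. Every $S\in\mathcal M(\mu)$ then satisfies

$$\limsup_{n\to\infty}|S_n|/b_n\le\Lambda\quad\text{a.s.},$$

and some $S\in\mathcal M(\mu)$ has $\limsup S_n/b_n=\Lambda$ almost surely. So the exponent of [1], [2] is exact, and the best constant is $\Lambda$.

The same follows for the polynomial martingales $S_n^{(d)}=\sum_{i_1<\dots<i_d\le n}\xi_{i_1}\cdots\xi_{i_d}$, considered in [1] for Rademacher variables. The series $\sum_k\eta((2\log_2k)^{1/\alpha})/k$ converges. Kronecker's lemma therefore gives

$$\sum_{k\le n}\xi_k^2=O\big(n(\log_2n)^{2/\alpha}\big)=o(b_n^2)\quad\text{a.s.}$$

By Newton's identities, $d!\,S_n^{(d)}=S_n^d+o(b_n^d)$. Hence $\limsup|S_n^{(d)}|/b_n^d\le\Lambda^d/d!$ almost surely, and this value is attained.

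**D. Power tails.** Let $\mu$ be symmetric with $\mathbf P(|\xi|>x)=x^{-\alpha}$ for $x\ge1$, where $\alpha>2$. Then $a,A,B\asymp e^{2c/\alpha}$, and the test is $\sum n^{-1}v(n)^{-\alpha}<\infty$. The critical order is $\sqrt n\,(\log n)^{1/\alpha}$.

## 4. Concluding remarks.

**1.** Condition (T) in Theorem 1 cannot be replaced by finite variance alone. Put $M_1=1$, $v_j=2^jM_j^2$ and $M_{j+1}=\lceil M_j\exp(2^jv_j^2)\rceil$. Let $\mu$ be symmetric, with mass $2^{-j}M_j^{-2}$ on $\{\pm M_j\}$ and the rest at zero. Let $v(n)=v_j$ on $[M_j,M_{j+1})$.

If $u(c)=v_j$, then $a(c)\le v_j^2<M_{j+1}^2$. So $e^{-c}>\mu\{|x|\ge M_{j+1}\}$, and hence $a(c)\ge2^{-j}e^c$. This gives $H(v_j)\ge2^{-j}v_j^{-2}$, and the series (2) diverges.

On the other hand, for $S\in\mathcal M(\mu)$ truncate and center the first $M_{j+1}$ differences at the level $M_j$. The remainders have total absolute mean at most $2^{1-j}$. By the maximal Azuma inequality on dyadic blocks, the truncated martingale reaches $(v_j-1)\sqrt n$ in modulus on $[M_j,M_{j+1})$ with probability at most $C8^jM_j^4\exp(-4^jM_j^2/C)$. Both bounds are summable, so $v$ is a universal upper function. We do not obtain a test for laws that violate (T), although Theorem 2 covers them when the variance is finite.

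**2.** The upper bounds use the law of $\xi_k$ only through $\mathbf EQ^+(\xi_k)$ in Lemma 1 and through the tail variances $\eta(t)$, $t\ge0$. For symmetric $\mu$ they therefore remain valid under the tail condition $\mathbf P(|\xi_k|>t)\le\mu\{|x|>t\}$ for all $k$ and $t$, which is the kind of hypothesis used in [2].

**3.** Under (T), the classical rate $\sqrt{n\log\log n}$ holds throughout $\mathcal M(\mu)$ if and only if $\mu$ has bounded support. Indeed, by (7) the series (2) diverges for $v(n)=u(\log_2n)$ and converges for $v(n)=u(2\log_2n)$, while $B(c)/c$ stays bounded as $c\to\infty$ exactly when $V$ is bounded.
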